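# THE PRICE OF ADAPTIVE FILTERING, FROM STATIONARY TO ARBITRARY SIGNALS

Claude

*Autonomous unpublished manuscript*

A signal of unknown smoothness is to be recovered at a point from white noise of small intensity $\epsilon$. Adaptation is free under a Gaussian prior with a power spectrum, whereas in the minimax setting it costs a factor $\log(1/\epsilon)$ in the noise variance. We find the price, up to constants, everywhere between these extremes, as a function of the Rényi divergence of the prior from the stationary priors. On a Hölder ball the price passes through the orders $1$, $\log\log(1/\epsilon)$, $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$, and one filter is optimal throughout. For every deterministic Hölder signal, this filter attains the nonadaptive minimax rate at almost every point, and it pays at most an iterated logarithm outside a set of Hausdorff dimension $1/2$. No filter that is adaptive in integrated risk can improve either the iterated logarithm or the dimension.

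*Mathematics Subject Classification.* Primary 62G20, 62M20; Secondary 60G35, 62C10, 28A78.

*Key words and phrases.* Adaptive filtering, Bayesian oracle, Hausdorff dimension, Hermite polynomials, pointwise risk, stationary prior.

## 1. Introduction

Let a continuous 1-periodic signal $f$ be observed in the white noise model

$$dX(t)=f(t)\,dt+\epsilon\,dW(t),\qquad 0\le t\le 1, \tag{1}$$

where the standard Wiener process $W$ is independent of $f$. We want to estimate $f(t)$ at a given point under quadratic loss, as $\epsilon\to0$. If $f$ has known Hölder smoothness $\beta$, the optimal rate is $r_\beta(1)$, where

$$r_\beta(\lambda)=(\lambda\epsilon^2)^{2\beta/(2\beta+1)}.$$

A filter with risk of order $r_\beta(\lambda)$ behaves as if the noise variance had been multiplied by $\lambda$. We say that it pays the *price* $\lambda$.

When $\beta$ is unknown, the literature gives two different answers. For the worst deterministic signal the price is $\log(1/\epsilon)$. This was discovered by Lepski (1990); see also Brown and Low (1996), Lepski and Spokoiny (1997) and Tsybakov (1998). For a Gaussian signal with independent Fourier coefficients of power-law variances, Babenko and Belitser (2011) showed that an empirical Bayes filter has the rate of the oracle Wiener filter, so that the price is bounded. Randomness alone cannot explain the difference, because a point mass is also a prior. This raises the question of what feature of the prior removes the logarithm, and how much of that feature is needed.

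Stationarity is a natural candidate. Under a stationary prior, the pointwise risk of a shift-equivariant filter equals its integrated risk, for which adaptation is free (Efromovich and Pinsker (1984); see Belitser and Enikeeva (2008) for random signals). The closest earlier work on the passage between integrated and pointwise risk is that of Cai and Low (2005). They showed that the logarithm disappears if the risk is averaged over a sufficiently wide shrinking neighborhood. Cai, Low and Zhao (2007) studied the trade-off between the two risks. A bound on an average, however, does not give the rate at individual points, and the lower bounds at a fixed point do not tell at how many points one signal can be difficult.

In this paper we determine the whole transition. Let $m$ be the Rényi divergence of the prior from the set of stationary priors, and let

$$\ell=\frac{2}{2\beta+1}\log\frac1\epsilon, \tag{2}$$

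so that $e^{-\ell}$ is the oracle bandwidth. Theorems 3.1 and 4.1 give the price up to constant factors, uniformly in $m\in[0,\infty]$. For priors on a Hölder ball, the main regimes are as follows.

| Divergence from stationarity | Order of the price |
|---|---|
| $m=O(\ell/\log\ell)$ | $1$ |
| $m=u\ell$, with $0<u<1/2$ | $\log\log(1/\epsilon)$ |
| $m=\ell/2+O(\sqrt\ell)$ | $\sqrt{\log(1/\epsilon)}$ |
| $m\ge u\ell$, with $u>1/2$ | $\log(1/\epsilon)$ |

For the larger class of priors with sub-Gaussian tails, the price increases by a term of order $\log(1+\min\{m,\ell\})$. The rate of Babenko and Belitser (2011) in the trigonometric basis is a case of bounded $m$, and Lepski's rate is the case $m=\infty$. The optimal filter uses neither $\beta$ nor $m$.

The same analysis shows where the logarithm is paid for a single deterministic signal (Theorem 5.1). For every Hölder function, our filter pays a bounded price at almost every point, and at most $\log\log(1/\epsilon)$ outside a set of Hausdorff dimension $1/2$. Conversely, every filter that is adaptive in integrated risk pays, for some Hölder function, the iterated logarithm on a set of dimension $1$ and the full logarithm on a set of dimension at least $1/2$.

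Our filter thresholds wavelet coefficients, with one data-driven threshold for each level. Levelwise rules are well established for integrated risk; see Donoho and Johnstone (1995), Johnstone and Silverman (2005) and Zhang (2005). Our threshold comes from a lower confidence bound on high moments of the coefficients, and we bound the risk of each coefficient in terms of its rank within the level. Estimating moments by Hermite polynomials and proving lower bounds by moment matching are techniques from functional estimation and tolerant testing: see Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Kania et al. (2025). The number $1/2$ has the same origin as the boundary between dense and sparse alternatives in Ingster (1997) and Donoho and Jin (2004).

## 2. Preliminaries

Fix an integer $d\ge1$, which may be arbitrarily large, and let $0<\beta<d$. Write $\Delta_h^d$ for the difference operator of order $d$ and step $h$. The Hölder–Zygmund ball $\Sigma(\beta,L)$ consists of the continuous periodic functions with $|f(t)|\le L$ and $|\Delta_h^df(t)|\le Lh^\beta$ for all $t$ and all $0<h\le1$.

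A prior is a Borel probability measure on the continuous periodic functions. It is stationary if it is invariant under all shifts. For a prior $\pi$, put

$$m(\pi)=\inf_{\bar\pi}\ \log\int\Big(\frac{d\pi}{d\bar\pi}\Big)^2d\bar\pi .$$

The infimum is over the stationary priors $\bar\pi$ with $\pi\ll\bar\pi$, and $\inf\emptyset=\infty$.

Let $\|\cdot\|_k$ denote the $L_k$-norm of a random variable. For $\alpha\ge0$ and $m\in[0,\infty]$, the class $\Pi_\alpha(\beta,L,m)$ consists of the priors with $m(\pi)\le m$ under which

$$\|f(t)\|_k\le Lk^\alpha,\qquad \|\Delta_h^df(t)\|_k\le Lk^\alpha h^\beta \tag{3}$$

for all $t$, $0<h\le1$ and $k\ge2$. For $\alpha=0$, condition (3) says that $\pi$ is concentrated on $\Sigma(\beta,L)$. For $\alpha=1/2$, it holds for every Gaussian process of mean square smoothness $\beta$, with a suitable $L$.

A filter $\tilde f$ is, for each $\epsilon$, a jointly measurable function of $X$ and $t$. Its risk is

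$$R_\pi(\tilde f,t)=E\big(\tilde f(t)-f(t)\big)^2,$$

with the expectation taken over the noise and over $f\sim\pi$. We write $R_f$ if $\pi$ is the point mass at $f$.

*Remark 2.1.* A stationary prior conditioned on an event of probability $e^{-m}$ has $m(\pi)\le m$. The same bound holds if we select one of at most $e^m$ prescribed points, in any way that depends on a stationary signal, and recenter the signal at that point. In both cases $\pi\le e^m\bar\pi$ for a stationary $\bar\pi$.

*Remark 2.2.* In the trigonometric basis, the prior of Babenko and Belitser (2011) has independent $\mathcal N(0,i^{-2\beta_0})$ coefficients. If $\beta=\beta_0-1/2<d$, it satisfies (3) with $\alpha=1/2$, because $\sum_i i^{-2\beta_0}\min\{1,(ih)^{2d}\}\le Ch^{2\beta}$. Giving the sine and cosine of frequency $k$ the common variance $(2k)^{-2\beta_0}$ produces a stationary prior. With $\rho_k=(2k/(2k+1))^{2\beta_0}$, this yields

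$$m(\pi)\le-\frac12\sum_{k\ge1}\log\big(1-(1-\rho_k)^2\big)<\infty .$$

Their rate $\epsilon^{(2\beta_0-1)/\beta_0}$ equals $r_\beta(1)$.

Unless stated otherwise, the positive constants $C,c$ depend only on $d,\alpha,\beta,L$ and the basis chosen below. They do not depend on $\epsilon,m,t$ or $\pi$. The same applies to the phrase "for small $\epsilon$". The upper bounds are uniform over $\beta$ in compact subsets of $(0,d)$.

Let $\{1,\psi_{ji}:j\ge0,\ 0\le i<2^j\}$ be a periodized orthonormal basis of continuous Daubechies wavelets with at least $d$ vanishing moments. We use the following standard properties (Daubechies (1992)):

- $\psi_{ji}(t)=\psi_{j0}(t-i2^{-j})$ and $|\psi_{ji}|\le C2^{j/2}$;
- $\psi_{ji}$ is supported on an arc of length at most $C2^{-j}$;
- the expansion of a continuous function, summed level by level, converges uniformly.

In this basis, model (1) gives

$$Y_{ji}=\epsilon^{-1}\int\psi_{ji}\,dX=\theta_{ji}+\xi_{ji},\qquad \theta_{ji}=\epsilon^{-1}\int f\psi_{ji},$$

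with independent standard normal $\xi_{ji}$.

By Whitney's theorem (DeVore and Lorentz (1993)), a function in $\Sigma(\beta,L)$ is within $Ch^\beta$ of a polynomial of degree less than $d$ on every interval of length $h$. Hence $|\int f\psi_{ji}|\le C2^{-j(\beta+1/2)}$. Apply this to the functions $t\mapsto k^{-\alpha}E[\zeta f(t)]$ with $\|\zeta\|_{k/(k-1)}\le1$. By duality, (3) implies

$$\|\theta_{ji}\|_k\le k^\alpha\sigma_j,\qquad \sigma_j=C\,(e^{\ell}2^{-j})^{\beta+1/2}. \tag{4}$$

It follows that the linear filter which keeps the levels with $2^j\le e^\ell$ has risk at most $Cr_\beta(1)$ under every prior satisfying (3). The Bayesian oracle $E(f(t)|X)$ does at least as well. The proof of Theorem 4.1 exhibits a stationary prior for which the oracle risk has exactly this order. Thus $r_\beta(1)$ is the oracle rate for every class $\Pi_\alpha(\beta,L,m)$.

We now define the price. For $\ell\ge4$ and $0\le m\le\ell$, put $D=\ell-2m$ and

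$$\Lambda_0(m,\ell)=\begin{cases}1+\dfrac mD\log\dfrac{eD}{\sqrt\ell}, & D\ge\sqrt\ell,\\[2mm] \sqrt\ell, & |D|<\sqrt\ell,\\[1mm] |D|, & D\le-\sqrt\ell,\end{cases}\qquad \Lambda_\alpha(m,\ell)=\Lambda_0(m,\ell)+\alpha\log(1+m). \tag{5}$$

For $m>\ell$, set $\Lambda_\alpha(m,\ell)=\Lambda_\alpha(\ell,\ell)$. In the last two cases of (5) we have $m\ge\ell/4$. Together with $\log(ex)\le x$, this gives

$$1\le\Lambda_\alpha(m,\ell)\le C(1+\min\{m,\ell\}). \tag{6}$$

## 3. Adaptive filtering by empirical moments

Consider one level with $n=2^j\ge8$ coefficients, and omit the index $j$. Let $H_k$ be the monic Hermite polynomial

$$H_k(y)=E(y+\mathrm i\,\xi')^k,\qquad \xi'\sim\mathcal N(0,1).$$

We recall that $E_\theta H_k(Y_i)=\theta_i^k$ and that all zeros of $H_k$ lie in $[-2\sqrt k,2\sqrt k]$. Let $\mathcal K_n$ be the set of even integers in $[2,4\log n]$. For $k\in\mathcal K_n$ define

$$S_k=\frac1n\sum_iH_k(Y_i),\qquad \delta_k=(\kappa k)^{k/2}\sqrt{\frac{\log n}{n}},$$

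where $\kappa$ is the absolute constant of Lemma 3.1 below. The threshold $\tau\ge0$ and the estimates are given by

$$\hat\eta=\max\Big\{\frac1n,\ \max_{k\in\mathcal K_n}\frac{(S_k-\delta_k)_+^{1/k}}{k^\alpha}\Big\},\qquad \tau^2=4\Big(\log\frac1{\hat\eta}\Big)_+,\qquad \hat\theta_i=\operatorname{sign}(Y_i)(|Y_i|-\tau)_+. \tag{7}$$

We use (7) at every level with $8\le2^j\le\epsilon^{-2}$, and put $\hat\theta_{ji}=Y_{ji}$ for $j\le2$. Our filter is

$$\hat f(t)=\int_0^1dX+\epsilon\sum_{j:\,2^j\le\epsilon^{-2}}\ \sum_i\hat\theta_{ji}\psi_{ji}(t). \tag{8}$$

It depends on $\alpha$ and $d$, but not on $\beta$, $L$ or $m$.

*Remark 3.1.* Suppose that a fraction $e^{-m}$ of the coefficients of a level are large. A threshold tuned to this sparsity has $\tau^2\approx2m$. If the $k$-th moment detects these coefficients, rule (7) with $\alpha=0$ lowers $\tau^2$ to order $1+m/k$. The rule can afford this because a few large coefficients already show that the signal does not lie in a much smaller Hölder ball.

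Write $|\theta|_k=(n^{-1}\sum_i|\theta_i|^k)^{1/k}$. The first lemma describes the accuracy of the moment estimates.

**Lemma 3.1.** *There are absolute constants $\kappa$ and $C$ such that, for all $n\ge8$ and $\theta\in\mathbb R^n$, the event*

$$\Omega=\big\{2^{-k}|\theta|_k^k-\delta_k\le S_k\le2^k|\theta|_k^k+\delta_k\ \text{ for all }k\in\mathcal K_n\big\}$$

*has probability at least $1-Cn^{-4}$.*

*Proof.* Put $z=4\sqrt{\log n}$. The event $\Omega_0=\{\max_i|\xi_i|\le z\}$ has probability at least $1-n^{-7}$. Fix $k\in\mathcal K_n$. The zeros of $H_k$ lie in $[-z,z]$. So, if $|\xi_i|\le z$, then $H_k(Y_i)$ is a product of $k$ factors, each within $2z$ of $\theta_i$. On $\Omega_0$ this gives

$$2^{-k}\theta_i^k\le H_k(Y_i)\le2^k\theta_i^k\qquad\text{whenever }|\theta_i|>4z. \tag{9}$$

Let $I=\{i:|\theta_i|\le4z\}$ and $Q=\sum_{i\in I}\theta_i^k$. For $i\in I$ put $Z_i=H_k(Y_i)1\{|\xi_i|\le z\}$, so that $|Z_i|\le(6z)^k$. By Jensen's inequality,

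$$EH_k(Y_i)^2\le E|\theta_i+\xi_i+\mathrm i\,\xi'|^{2k}\le4^k(\theta_i^{2k}+2^kk!)\le(16z)^k\theta_i^k+(8k)^k .$$

The sum of these second moments over $I$ is therefore at most $V=(16z)^kQ+n(8k)^k$. By the Cauchy–Schwarz inequality,

$$\Big|\sum_{i\in I}EZ_i-Q\Big|\le\big(Vn\,P(|\xi_1|>z)\big)^{1/2}\le\sqrt V .$$

Bernstein's inequality now shows that, with probability at least $1-2n^{-5}$,

$$\begin{aligned}\Big|\sum_{i\in I}Z_i-Q\Big|&\le C\sqrt{V\log n}+C(6z)^k\log n\\ &\le\frac Q2+C(8k)^{k/2}\sqrt{n\log n}+C(16z)^k\log n .\end{aligned}$$

The inequality $k\log(y/k)\le y/e$, with $y=\log n$, gives $(\log n)^{k/2}\le k^{k/2}n^{1/(2e)}$. Hence the last two terms add up to at most $n\delta_k$ if $\kappa$ is a large enough absolute constant. Combine this with (9) and take a union bound over $k\in\mathcal K_n$. □

Introduce a norm of the level and the relative rank of a coefficient:

$$[\theta]=\max_{k\in\mathcal K_n}k^{-\alpha}|\theta|_k,\qquad \nu_i=\frac1n\#\{i':|\theta_{i'}|\ge|\theta_i|\}.$$

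The $p$-th largest coefficient in absolute value has relative rank at least $p/n$. Therefore

$$\#\{i:\nu_i\le x\}\le nx\quad(x>0),\qquad \sum_i\nu_i^{-1}\le n(1+\log n). \tag{10}$$

**Lemma 3.2.** *For all $n\ge8$, $\theta\in\mathbb R^n$, $i$ and $k\in\mathcal K_n$,*

$$E_\theta(\hat\theta_i-\theta_i)^2\le C\min\big\{\log n,\ \ \theta_i^2+[\theta]^2+n^{-2},\ \ \Gamma_k(\nu_i)\big\},$$

*where*

$$\Gamma_k(\nu)=1+\alpha\log k+\frac1k\log\frac1\nu+k\Big(\frac{\log n}{n\nu^2}\Big)^{1/k}.$$

*Proof.* If $|\xi_i|\le\tau$, then $\hat\theta_i$ lies between $0$ and $\theta_i$, and within $2\tau$ of $\theta_i$. Soft thresholding is 1-Lipschitz, so in all cases

$$|\hat\theta_i-\theta_i|\le\min\{|\theta_i|,2\tau\}+(|\xi_i|-\tau)_+. \tag{11}$$

The first bound follows from $\tau^2\le4\log n$.

On $\Omega$ we have $\hat\eta\le\max\{n^{-1},2[\theta]\}$. Thus $\tau\ge\tau_0$ on $\Omega$, for a nonrandom $\tau_0\ge0$ with $e^{-\tau_0^2/2}\le n^{-2}+4[\theta]^2$. Since $E(|\xi_i|-\tau_0)_+^2\le e^{-\tau_0^2/2}$,

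$$E_\theta(|\xi_i|-\tau)_+^2\le n^{-2}+4[\theta]^2+\big(3P(\Omega^c)\big)^{1/2}.$$

This proves the second bound.

For the third bound, suppose first that $|\theta_i|\ge1$ and $2^{-k}\nu_i\theta_i^k\ge4\delta_k$. As $|\theta|_k^k\ge\nu_i\theta_i^k$, on $\Omega$ we get $S_k-\delta_k\ge2^{-k-1}\nu_i\theta_i^k$. Hence $\hat\eta\ge\nu_i^{1/k}/(4k^\alpha)$ and $\tau^2\le C\Gamma_k(\nu_i)$ on $\Omega$. The complement of $\Omega$ contributes at most $Cn^{-4}\log n$ to $E_\theta\tau^2$. If instead one of the two conditions fails, then

$$\theta_i^2\le1+4(4\delta_k/\nu_i)^{2/k}\le C\Gamma_k(\nu_i).$$

In either case (11) gives the claim. □

Call a level $j$ *critical* if $e^\ell/\ell\le2^j\le e^\ell$. The next lemma shows that only the ranks at these levels affect the rate.

**Lemma 3.3.** *Let $\pi$ satisfy (3), let $0\le m\le\ell$, and fix $t$. Suppose that*

$$E_\pi\nu_{ji}^{-1/4}\le2e^{m/4}\quad\text{for all critical }j\text{ and all }i\text{ with }\psi_{ji}(t)\ne0. \tag{12}$$

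*Then $R_\pi(\hat f,t)\le Cr_\beta(\Lambda_\alpha(m,\ell))$ for small $\epsilon$.*

*Proof.* Write $\Lambda=\Lambda_\alpha(m,\ell)$ and $\Lambda_0=\Lambda_0(m,\ell)$. At a critical level, $\mathcal K_n$ contains all even $k\in[8,2\ell]$, and $n^{-1}\log n\le\ell^2e^{-\ell}$. For such $k$, Jensen's inequality and (12) give

$$E_\pi\log(1/\nu_{ji})\le m+4\log2,\qquad E_\pi\nu_{ji}^{-2/k}\le2e^{2m/k}.$$

Hence $E_\pi\Gamma_k(\nu_{ji})\le CF(k)$, where

$$F(k)=1+\alpha\log k+\frac mk+k\,\ell^{2/k}e^{-D/k}.$$

We claim that $F(k)\le C\Lambda$ for some even $k\in[8,2\ell]$.

If $m<\ell^{1/4}$, take an even $k\in[m+8,m+10]$. The last term of $F(k)$ then tends to zero, and the claim follows.

Now let $m\ge\ell^{1/4}$, so that $\alpha\log k\le C\alpha\log(1+m)$ for all $k\le2\ell$. If $D\ge\sqrt\ell$, put $x=D/\sqrt\ell$ and take the largest even $k\le D/(2\log(ex))$. Then $k\ge D/(4\log(ex))\ge\sqrt\ell/4$, and

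$$\frac mk\le4\Lambda_0,\qquad ke^{-D/k}\le\frac D{x^2}=1+\frac{2m}D\le2\Lambda_0 .$$

If $D<\sqrt\ell$, take the smallest even $k\ge\Lambda_0=\max\{\sqrt\ell,-D\}$. Then $m/k\le\sqrt\ell$ and $ke^{-D/k}\le ek\le C\Lambda_0$. In both cases $\ell^{2/k}\le C$, which proves the claim.

Next we bound $[\theta]$ at level $j$. By (4), the variables $T_k=k^{-\alpha}|\theta|_k/\sigma_j$ satisfy $E_\pi T_k^k\le1$. Since $T_k^2\le4+4(T_k/2)^k$,

$$E_\pi[\theta]^2\le\sigma_j^2\Big(4+4\sum_{k\ge2}2^{-k}\Big)=6\sigma_j^2.$$

Let $\rho_j$ be the largest value of $\|\hat\theta_{ji}-\theta_{ji}\|_2$ over the $i$ with $\psi_{ji}(t)\ne0$, where $\hat\theta_{ji}=0$ for $2^j>\epsilon^{-2}$. Lemma 3.2, the claim and (4) give three bounds:

- $\rho_j\le C\sqrt\ell$ if $2^j<e^\ell/\ell$;
- $\rho_j\le C\sqrt\Lambda$ if $j$ is critical;
- $\rho_j\le C(\sigma_j+2^{-j})$ for all $j$.

Put $N=e^\ell\Lambda^{-1/(2\beta+1)}\le e^\ell$. Use the third bound when $2^j>N$, and one of the first two otherwise. By Minkowski's inequality,

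$$R_\pi(\hat f,t)^{1/2}\le C\epsilon\Big(1+\sum_j2^{j/2}\rho_j\Big)\le C\epsilon\Big(e^{\ell/2}+\sqrt{N\Lambda}+e^{\ell(\beta+1/2)}N^{-\beta}\Big)\le C\epsilon\sqrt{N\Lambda}.$$

Finally, $\epsilon^2N\Lambda=r_\beta(\Lambda)$. □

We can now prove the upper bound on the price.

**Theorem 3.1.** *Let $\hat f$ be defined by (8). Let $0<\beta<d$ and $L>0$, and define $\ell$ by (2). Then, for small $\epsilon$, all $m\in[0,\infty]$ and all $t$,*

$$\sup_{\pi\in\Pi_\alpha(\beta,L,m)}R_\pi(\hat f,t)\le C\,r_\beta\big(\Lambda_\alpha(m,\ell)\big).$$

*Remark 3.2.* For every fixed prior that satisfies (3) and has $m(\pi)<\infty$, the filter attains the rate $r_\beta(1)$. The prior need not be Gaussian, have independent coefficients or belong to a parametric family. Since the bound is uniform, $m$ may also grow as $\epsilon\to0$.

*Proof.* At critical levels $\nu_{ji}\ge e^{-\ell}$, so (12) always holds with $m=\ell$. This settles the case $m\ge\ell$.

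Let $m<\ell$. Under a stationary prior $\bar\pi$, the law of $(\theta_{ji})_i$ is invariant under cyclic shifts of $i$. Therefore $\bar\pi(\nu_{ji}\le x)\le x$ by (10). Applying the Cauchy–Schwarz inequality and taking the infimum over $\bar\pi$, we get $\pi(\nu_{ji}\le x)\le(e^mx)^{1/2}$. Consequently,

$$E_\pi\nu_{ji}^{-1/4}\le\int_0^\infty\min\{1,e^{m/2}y^{-2}\}\,dy=2e^{m/4},$$

and Lemma 3.3 applies. □

## 4. Optimality of the price

The lower bound rests on two distributions for the coefficients. One has an atom of mass $2e^{-m}$ at a large value $A$. The other has exponentially smaller norms, and so corresponds to a smoother signal. After noise is added, the two cannot be reliably distinguished from $e^\ell$ observations. Put $b=2d+1$.

**Lemma 4.1.** *For every sufficiently small $a>0$ there is a number $\Lambda^*$ with the following property. Let $\ell\ge4$, $0\le m\le\ell$ and $\Lambda=\Lambda_\alpha(m,\ell)\ge\Lambda^*$. Put*

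$$A=\sqrt{a\Lambda},\qquad \eta=e^{-bA^2},\qquad q=2e^{-m}.$$

*Then there are probability measures $G_0,G_1$ on $[0,A]$ such that:*

*(i) $G_1\{A\}=q$ and $G_0\{0\}\ge1/2$;*

*(ii) $(\int x^k\,dG_0)^{1/k}\le A\eta k^\alpha$ for all $k\ge2$;*

*(iii) the densities $p_0,p_1$ of $G_0*\mathcal N(0,1)$ and $G_1*\mathcal N(0,1)$ satisfy $\chi^2:=\int(p_1-p_0)^2/p_0\le e^{-\ell}$.*

*Proof.* Assume that $ab\le1/100$ and $32e^4a\le1$. By (6), we can make $A$, $m$ and $\ell$ as large as we wish by increasing $\Lambda^*$. In this proof, $\delta_x$ denotes the point mass at $x$.

*Case 1: $\alpha\log(1+m)\ge\Lambda/2$.* Take $G_0=G_1=(1-q)\delta_0+q\delta_A$. Only (ii) needs proof, that is, $q^{1/k}k^{-\alpha}\le\eta$. Here $\eta\ge(1+m)^{-\alpha/2}$. If $k\ge\sqrt{1+m}$, then $k^{-\alpha}\le\eta$. Otherwise $q^{1/k}\le2e^{-m/\sqrt{1+m}}\le\eta$, since $m$ is large.

In the remaining cases $\Lambda_0=\Lambda_0(m,\ell)\ge\Lambda/2$, so $A^2\le2a\Lambda_0$.

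*Case 2: $D\le-\sqrt\ell$.* Take $G_0=\delta_0$ and $G_1=(1-q)\delta_0+q\delta_A$. Then $\chi^2=q^2(e^{A^2}-1)$, and

$$e^\ell\chi^2\le4e^{D+A^2}\le4e^{-\Lambda_0/2}\le1.$$

*Case 3: $D>-\sqrt\ell$.* Put

$$x=\max\{1,D/\sqrt\ell\},\qquad y=\frac{x\sqrt\ell}{\log(ex)}\ge\sqrt\ell,\qquad K=\lceil2y\rceil .$$

By (5), $\Lambda_0\le4m/y$. Here we use $\Lambda_0\ge2$ if $D\ge\sqrt\ell$, and $m\ge\ell/4$ otherwise. Thus $A^2\le8am/y$. Since $m\le\ell$ and $\log^2(ex)\le2x$, it follows that

$$KA^2\le24am,\qquad A^2/K\le8a/x. \tag{13}$$

Take the nodes $x_i=A\eta i/K$, $1\le i\le K$, and the Lagrange weights

$$w_i=\prod_{i'\ne i}\frac{A-x_{i'}}{x_i-x_{i'}}.$$

Then $\sum_iw_ix_i^k=A^k$ for $0\le k<K$, and

$$\sum_i|w_i|\le\sum_{i=1}^K\frac{(K/\eta)^{K-1}}{(i-1)!\,(K-i)!}\le(2e/\eta)^K\le e^{2bKA^2}\le e^{m/2}.$$

So $w_0=1-q\sum_iw_i^+\ge1/2$. Define

$$G_0=w_0\delta_0+q\sum_iw_i^+\delta_{x_i},\qquad G_1=w_0\delta_0+q\sum_iw_i^-\delta_{x_i}+q\delta_A .$$

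These are probability measures because $\sum_iw_i=1$. They satisfy (i), and (ii) holds because $G_0$ is supported in $[0,A\eta]$.

Let $M_k$ be the difference of their $k$-th moments. Then $M_k=0$ for $k<K$, while for $k\ge K$

$$|M_k|\le qA^k+q(2e/\eta)^K(A\eta)^k\le2q(2eA)^k .$$

If $\phi$ is the standard normal density, then $p_0\ge\phi/2$ and $(p_1-p_0)/\phi=\sum_kM_kH_k/k!$. By (13), $4e^3A^2/K\le1/(ex)$. The orthogonality of the Hermite polynomials and $k!\ge(k/e)^k$ now give

$$\chi^2\le2\sum_{k\ge K}\frac{M_k^2}{k!}\le8q^2\sum_{k\ge K}\Big(\frac{4e^3A^2}{K}\Big)^k\le16q^2(ex)^{-K}\le64e^{-2m-2x\sqrt\ell}.$$

Since $D\le x\sqrt\ell$, we obtain $e^\ell\chi^2\le64e^{-\sqrt\ell}\le1$. □

The next theorem shows that a filter which adapts on stationary priors cannot improve on Theorem 3.1 at any $\beta$ and $m$.

**Theorem 4.1.** *Let $0<\beta<\beta_1<d$ and $L,C_0>0$. There are $c,\epsilon_0>0$, depending only on these numbers and on $d,\alpha$, such that the following holds for all $\epsilon\le\epsilon_0$, all $m\in[0,\infty]$ and all $t$. Put $\Lambda=\Lambda_\alpha(m,\ell)$. Suppose that a filter $\tilde f$ satisfies*

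$$R_\pi(\tilde f,t)\le C_0\Lambda\,r_\gamma(1) \tag{14}$$

*for every $\gamma\in[\beta,\beta_1]$ and every stationary $\pi\in\Pi_\alpha(\gamma,L,0)$. Then*

$$\sup_{\pi\in\Pi_0(\beta,L,m)}R_\pi(\tilde f,t)\ge c\,r_\beta(\Lambda).$$

*Remark 4.1.* Some condition like (14) is necessary, because a filter tuned to $\beta$ pays a bounded price. Condition (14) is weaker than adaptivity on stationary priors, since it allows the extra factor $\Lambda$. The conclusion concerns the smallest class $\Pi_0\subset\Pi_\alpha$. In particular, a filter that adapts on all stationary sub-Gaussian priors pays the term of order $\log(1+m)$ in (5) even on a Hölder ball. So the dependence of (8) on $\alpha$ cannot be removed.

*Proof.* We may assume that $m\le\ell$.

*Step 1: the signals.* Fix a smooth function $\varphi$ supported in $(0,1)$, with $\int\varphi^2=1$ and $\varphi\ge1$ on $[1/4,3/4]$. Divide $[0,1]$ into $n$ equal cells. For $\theta\in\mathbb R^n$ put

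$$f_\theta(t)=\epsilon\sqrt n\sum_{i=0}^{n-1}\theta_i\varphi(nt-i),$$

extended periodically. For these signals, model (1) reduces by sufficiency to an observation from $\mathcal N(\theta,I_n)$. At most $d+1$ summands enter a difference of order $d$. So there is a constant $C_1$ such that $\max_i\|\theta_i\|_k\le y$ implies

$$\|f_\theta(t)\|_k\le C_1y\epsilon\sqrt n,\qquad \|\Delta_h^df_\theta(t)\|_k\le C_1y\epsilon\sqrt n\,\min\{1,(nh)^d\}. \tag{15}$$

Given $A$ with $1\le A^2\le C\ell$, take

$$n=\Big\lfloor\Big(\frac{L}{C_1A\epsilon}\Big)^{2/(2\beta+1)}\Big\rfloor,\qquad v=A\epsilon\sqrt n .$$

Then $C_1v\le Ln^{-\beta}$, $v^2\ge c\,r_\beta(A^2)$ and $\log n\sim\ell$. By (15), $f_\theta\in\Sigma(\beta,L)$ whenever $\max_i|\theta_i|\le A$. If $U$ is uniform on $[0,1]$ and independent of $\theta$, the law of $f_\theta(\cdot-U)$ is stationary.

*Step 2: bounded $\Lambda$.* Take $A=1$ and let the $\theta_i$ be independent symmetric signs. With probability $1/2$, the point $t-U$ lies in the middle half of a cell. Even if $U$ is revealed, we must then estimate a random sign, multiplied by at least $v$, from one observation of that sign in standard normal noise. The Bayes risk is therefore at least $cv^2$. This proves the theorem when $\Lambda$ is below any fixed constant.

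*Step 3: comparison of two mixtures.* Take $A,\eta,q,G_0,G_1$ from Lemma 4.1. By (6), we can choose $a$, independently of $C_0$, so small that

$$\gamma=\beta+bA^2/\ell\le\beta_1 .$$

Increase $\Lambda^*$ so that $A\ge1$ and $n\le e^\ell$. Let $E_0$ and $E_1$ denote expectations for the signal $f_\theta$ when the $\theta_i$ are independent with law $G_0$ and $G_1$, respectively.

We have $\eta\le n^{\beta-\gamma}$. By (15) and property (ii), under $G_0$ the signal $f_\theta$ satisfies (3) with $\gamma$ in place of $\beta$. Moreover,

$$E_0f_\theta(t)^2\le Cv^2e^{-2A^2},\qquad r_\gamma(1)=r_\beta(1)\exp\Big\{-\frac{2\ell(\gamma-\beta)}{2\gamma+1}\Big\}\le Cv^2e^{-2A^2}. \tag{16}$$

Condition the second mixture on $\theta_i=A$. By (i) and (iii), the likelihood ratio of the resulting law of the data with respect to the first mixture has second moment at most

$$2e^{A^2}(1+\chi^2)^{n-1}\le6e^{A^2}.$$

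As in Brown and Low (1996), the Cauchy–Schwarz inequality gives, for every statistic $T$,

$$E_1\big(|T|\,\big|\,\theta_i=A\big)\le\big(6e^{A^2}E_0T^2\big)^{1/2}. \tag{17}$$

This remains true if all signals are shifted by a fixed amount, or if a fixed function is added to them.

*Step 4: large $\Lambda$.* Let $\bar\pi_0$ and $\bar\pi_1$ be the laws of $f_\theta(\cdot-U)$ under $G_0$ and $G_1$. Under $G_1$, consider the event that $t-U$ lies in the middle half of a cell whose coefficient equals $A$. It has probability $q/2=e^{-m}$. Let $\pi$ be the conditional law of the signal given this event. Then $\pi\le e^m\bar\pi_1$, so $\pi\in\Pi_0(\beta,L,m)$. Also $f(t)\ge v$ almost surely under $\pi$.

By (14) and (16),

$$E_{\bar\pi_0}\tilde f(t)^2\le C(1+C_0\Lambda)v^2e^{-2A^2}.$$

Apply (17) for each value of $U$ and average. Given the conditioning event, $U$ is uniform on a set of measure $1/2$. Hence

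$$E_\pi|\tilde f(t)|\le\big(12e^{A^2}E_{\bar\pi_0}\tilde f(t)^2\big)^{1/2}\le Cv\big((1+C_0\Lambda)e^{-a\Lambda}\big)^{1/2}.$$

The right side is at most $v/2$ once $\Lambda$ exceeds a constant. Then $R_\pi(\tilde f,t)\ge v^2/4\ge c\,r_\beta(\Lambda)$. Together with Step 2, this proves the theorem. □

## 5. The points at which the price is paid

We now drop all assumptions on the divergence from stationarity, fix the prior and let the point vary. The case $\alpha=0$ includes every deterministic signal in $\Sigma(\beta,L)$.

**Theorem 5.1.** *Let $0<\beta<\beta_1<d$ and $L>0$.*

*(a) Let $\pi$ be any prior satisfying (3), and let $\hat f$ be defined by (8). For all $t$ outside a set of Hausdorff dimension at most $1/2$,*

$$R_\pi(\hat f,t)=O\big(r_\beta(\log\log(1/\epsilon))\big)\qquad\text{as }\epsilon\to0 .$$

*If $\alpha=0$, then in addition*

$$\limsup_{\epsilon\to0}\frac{R_\pi(\hat f,t)}{r_\beta(1)}\le C\quad\text{for almost every }t,$$

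*and $\int_0^1R_\pi(\hat f,t)\,dt\le Cr_\beta(1)$ for small $\epsilon$.*

*(b) Let $\tilde f$ be any filter that is adaptive in integrated risk, in the sense that for every $L'>0$*

$$\limsup_{\epsilon\to0}\ \sup_{\beta\le\gamma\le\beta_1}\ \sup_{f\in\Sigma(\gamma,L')}\frac1{r_\gamma(1)}\int_0^1R_f(\tilde f,t)\,dt<\infty. \tag{18}$$

*Then there is a function $f\in\Sigma(\beta,L)$ such that*

$$\dim_H\Big\{t:\limsup_{\epsilon\to0}\frac{R_f(\tilde f,t)}{r_\beta(\log\log(1/\epsilon))}>0\Big\}=1,\qquad \dim_H\Big\{t:\limsup_{\epsilon\to0}\frac{R_f(\tilde f,t)}{r_\beta(\log(1/\epsilon))}>0\Big\}\ge\frac12 .$$

*Remark 5.1.* By part (a), the filter (8) with $\alpha=0$ satisfies (18). So we know the smallest worst-case size, among filters satisfying (18), of the set where a price $\lambda_\epsilon\to\infty$ is paid:

- if $\lambda_\epsilon=O(\log\log(1/\epsilon))$, the set has measure zero and dimension $1$;
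- if $\lambda_\epsilon/\log\log(1/\epsilon)\to\infty$ and $\lambda_\epsilon=O(\log(1/\epsilon))$, it has dimension $1/2$;
- if $\lambda_\epsilon/\log(1/\epsilon)\to\infty$, it is empty, by Theorem 3.1.

*Proof of (a).* The ranks $\nu_{ji}$ do not depend on $\epsilon$. Let $\mathcal E_j(x)$ be the union of the supports of those $\psi_{ji}$ for which $E_\pi\nu_{ji}^{-1}>x$. By (10), it is covered by at most $(j+1)2^j/x$ arcs of length $C2^{-j}$. If $t\notin\mathcal E_j(e^m)$ for all critical $j$, then (12) holds by Jensen's inequality. Note that the critical levels tend to infinity as $\epsilon\to0$.

Let $0<u<1/2$. The set $\limsup_j\mathcal E_j(2^{uj})$ has dimension at most $1-u$, because

$$\sum_j(j+1)2^{(1-u)j}2^{-sj}<\infty\qquad\text{for }s>1-u.$$

For $t$ outside this set, (12) holds with $m=u\ell$ for all sufficiently small $\epsilon$. Since $\Lambda_\alpha(u\ell,\ell)=O(\log\ell)$, Lemma 3.3 gives the first bound at $t$. Thus the set where that bound fails has dimension at most $1-u$ for every $u<1/2$, and hence at most $1/2$.

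Now let $\alpha=0$. The set $\mathcal E_j(j^3)$ has measure at most $Cj^{-2}$. By the Borel–Cantelli lemma, almost every $t$ lies in only finitely many of these sets. For such $t$, (12) eventually holds with $m=3\log(2\ell)$, and for this choice $\Lambda_0(m,\ell)\to1$. This proves the second bound.

Finally, the union of the sets $\mathcal E_j(j^3)$ over the critical levels has measure at most $C/\ell$. Off this union the risk is at most $Cr_\beta(1)$. On it, the risk is at most $C\ell\,r_\beta(1)$ by Theorem 3.1. Integration gives the last assertion. □

*Proof of (b).* We construct $f=\sum_{p\ge1}f_p$ in stages. Stage $p$ uses a noise level $\epsilon_p$ and a function $f_p=f_\theta$ from Steps 1 and 3 of the preceding proof, with $\alpha=0$ and a radius $L_0$ in place of $L$. Write $n_p,v_p$ for the corresponding values of $n,v$. By taking $\epsilon_p$ small enough, we can ensure for $p\ge2$ that

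$$n_p\ge2n_{p-1},\qquad \epsilon_p\le\epsilon_{p-1}/2,\qquad \sup|f_p|\le\epsilon_{p-1}/8. \tag{19}$$

By (15), $|f_p|\le L_0n_p^{-\beta}$ and $|\Delta_h^df_p|\le L_0n_p^{-\beta}\min\{1,(n_ph)^d\}$. Summing geometric series shows that $f\in\Sigma(\beta,L)$ if $L_0/L$ is a small enough constant.

For a measure $\mu$ on $[0,1]$, define its $s$-energy by

$$I_s(\mu)=\iint|t-t'|^{-s}\,d\mu(t)\,d\mu(t').$$

A set that carries a nonzero measure of finite $s$-energy has Hausdorff dimension at least $s$ (Falconer (1990), Chapter 4).

Consider all pairs of rationals $(u,s)$ with $0<u<1$ and $0<s<1-u$. Assign one pair to each stage, so that every pair occurs infinitely often. For each pair we maintain a measure with bounded density. It is initially Lebesgue measure, and it is updated at the stages assigned to that pair.

*Step 1: the difficult points at one stage.* Let stage $p$ have the pair $(u,s)$, with current measure $\mu$, and put $g=f_1+\dots+f_{p-1}$. Take $m=u\ell$, and let $\epsilon\to0$ with $g$ and $\mu$ fixed. Then $\Lambda=\Lambda_0(u\ell,\ell)\to\infty$, so Lemma 4.1 applies and $A\to\infty$.

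The function $g$ is smooth. So under $G_0$ the signal $g+f_\theta$ lies in $\Sigma(\gamma,L')$, for some $L'$ that does not depend on $\epsilon$. Put $T(t)=\tilde f(t)-g(t)$. By (16) and (18),

$$\int_0^1E_0T(t)^2\,dt=O(v^2e^{-2A^2}).$$

Now draw the $\theta_i$ independently from $G_1$. Let $J$ be the union of the middle halves of all cells, and let $B\subset J$ be the part lying in cells with $\theta_i=A$. Define

$$B'=\{t\in B:\ E_{g+f_\theta}|T(t)|\le v/8\},$$

where the expectation is over the noise only. By Markov's inequality and (17), the Lebesgue measure of $B\setminus B'$ has expectation at most

$$\frac{8q}{v}\int_0^1\big(6e^{A^2}E_0T(t)^2\big)^{1/2}dt=O(qe^{-A^2/2})=o(q). \tag{20}$$

*Step 2: updating the measure.* Consider the random measure $\mu_B=(2/q)1_B\,\mu$. As $n\to\infty$, the functions $2\cdot1_J(t)$ and $4\cdot1_J(t)1_J(t')$ converge to $1$ in the weak* topologies of $L_\infty[0,1]$ and $L_\infty([0,1]^2)$. Recall that $n=e^{(1+o(1))\ell}$ and $q=2e^{-u\ell}$.

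The total mass of $\mu_B$ has mean $2\mu(J)\to\mu[0,1]$ and variance $O(1/(qn))\to0$. Together with (20), this shows that $\mu_B(B')\to\mu[0,1]$ in probability. For the energy, separate pairs of points in different cells from pairs in the same cell:

$$EI_s(\mu_B)\le4\iint_{J\times J}|t-t'|^{-s}\,d\mu(t)\,d\mu(t')+O(n^{s-1}/q)\longrightarrow I_s(\mu),$$

because $s<1-u$. By Markov's inequality, the probability that $I_s(\mu_B)\le I_s(\mu)+2^{-p}$ is eventually bounded away from zero.

We can therefore choose $\epsilon_p$ satisfying (19), a realization of $\theta$ and, by inner regularity, a compact set $F_p\subset B'$, such that $\mu'=(2/q)1_{F_p}\,\mu$ satisfies

$$|\mu'[0,1]-\mu[0,1]|\le2^{-p-1},\qquad I_s(\mu')\le I_s(\mu)+2^{-p}.$$

Set $f_p=f_\theta$ and replace $\mu$ by $\mu'$, which again has bounded density. This completes the stage.

*Step 3: the limit.* Fix a pair $(u,s)$. Its successive measures have masses in $[1/2,3/2]$, bounded $s$-energies and decreasing supports. Take a weak limit point. It is nonzero, has finite $s$-energy by lower semicontinuity, and is carried by the intersection $F$ of the sets $F_p$ over the stages of this pair. Hence $\dim_HF\ge s$.

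Let $t\in F$, let $p$ be one of these stages, and let $g$ be as in Step 1. At noise level $\epsilon_p$ and under the signal $g+f_p$, the event $\{|\tilde f(t)-g(t)|\le v_p/2\}$ has probability at least $3/4$, by the definition of $B'$. By (19),

$$\sup|f-g-f_p|\le\epsilon_p/4\le v_p/4 .$$

By Pinsker's inequality, the laws of the data under $f$ and under $g+f_p$ are within $1/8$ in total variation. So the event has probability at least $1/2$ under $f$. Since $f(t)-g(t)\ge3v_p/4$, at $\epsilon=\epsilon_p$ we get

$$R_f(\tilde f,t)\ge v_p^2/32\ge c\,r_\beta\big(\Lambda_0(u\ell,\ell)\big),$$

with $c$ independent of $p$.

By (5), $\Lambda_0(u\ell,\ell)$ has order $\log\log(1/\epsilon)$ for $u<1/2$ and order $\log(1/\epsilon)$ for $u>1/2$. Letting $u\downarrow0$ and $s\uparrow1$ proves the first assertion. Letting $u\downarrow1/2$ and $s\uparrow1/2$ proves the second. □
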